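\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf A Short Proof of Orthogonality for\\ Learned Multi-Bit Watermarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The watermarking method ADD of Luo and Ding hides each bit of a message along a learned direction and reads it back with an inner product. Its guarantees rest on a geometric theorem: the learned directions have equal length, are orthogonal to one another, and are orthogonal to the image subspace, exactly for the population objective and approximately for the finite-sample objective. We give a short, self-contained proof of both statements. One use of Jensen's inequality reduces the objective to a function of two real variables, and all the geometric conclusions follow from the behavior of this function at its minimum. The sampling error is bounded by three textbook inequalities. The proof also improves the rate of mutual orthogonality from $\varepsilon^{1/4}$ to $\varepsilon^{1/2}$, where $\varepsilon$ is the uniform error of the objective, and removes the second-order term from the bound on $\varepsilon$.
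\end{abstract}

\noindent{\it Keywords:} Multi-bit Watermarking, Jensen's Inequality, Quadratic Growth, Uniform Convergence

\section{Introduction}\label{sec:intro}

A multi-bit watermark lets a verifier trace an image to its source. In the spread-spectrum approach \citep{cox1997}, the sender adds signed carrier vectors to the image and the verifier correlates the result with each carrier. The image and the other carriers then act as interference. Classical designs suppress it explicitly, by compensating for the image during embedding \citep{malvar2003} or by choosing carriers along which images vary least \citep{gkizeli2007}.

\citet{luo2026} showed that training achieves a similar effect. Their method ADD (Add, Dot, Decode) learns the carriers by minimizing a penalized margin loss. For Gaussian images near a subspace, they prove that every population minimizer is an orthogonal system in the orthogonal complement of that subspace (their Theorem~1), and that every empirical minimizer is nearly such a system (their Theorem~3). The latter is the main result. It has four geometric conclusions, with rates as slow as $\varepsilon^{1/4}$, and an explicit uniform deviation bound.

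In this note, we prove both theorems in full by a short argument. The key observation is that the two kinds of orthogonality need not be treated separately. For each bit, the low-dimensional part of the image and the other carriers combine into one interference variable, whose mean absolute value $a$ dominates every inner product that should be small. By Jensen's inequality, the cost of that bit is at least $H(r,a)$, where $r$ is the squared length of its carrier and $H$ is a fixed function on the half-plane. This function has a nondegenerate minimum at a point $(r_\star,0)$. A nearly optimal watermark therefore has $r$ near $r_\star$ and $a$ near $0$, which gives all four conclusions together.

For the deviation bound, averaging over the message makes the loss of each bit an even convex function of one projection of the image. Such a function is a mixture of ramps, and ramps can be handled by symmetrization, contraction and Gaussian concentration. The closest general result is the bound of \citet{boedihardjo2024} on the max-sliced Wasserstein distance. It covers all Lipschitz functions of a projection, but uses the majorizing measure theorem and has an unspecified constant. See also \citet{nakakita2024} for dimension-free bounds in logistic regression. We use neither result.

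The model, the theorems, the one-dimensional loss $h$ below, and the conditions on the parameters are due to \citet{luo2026}. Bounding a Jensen gap through curvature is a familiar idea \citep{liao2019}, as is the Rademacher analysis of linear predictors \citep{bartlett2002}. We know of no proof of the two theorems other than the original one. That proof is in a supplement that we could not consult, so our comparisons concern the published statements, and some individual steps may coincide with theirs.

Section~\ref{sec:formulation} sets up the problem, Section~\ref{sec:theory} states the results and three lemmas behind them, and Section~\ref{sec:conclusion} concludes. All proofs are in the supplementary material at the end of this note.

\section{Problem Formulation}\label{sec:formulation}

A watermark is a tuple $\bm w=(\bm w_1,\dots,\bm w_K)\in(\R^D)^K$. It embeds a message $\bm m\in\{\pm1\}^K$ in an image $\bm x\in\R^D$ as $\bm x+\sum_j m_j\bm w_j$. Given a loss $V:\R\to\R$, a penalty $\beta>0$ and a uniformly distributed message, put
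\[
\ell(\bm w,\bm x):=\sum_{k=1}^K\bigg\{\E_{\bm m}V\Big(m_k\Big\langle\bm w_k,\bm x+\sum_{j=1}^K m_j\bm w_j\Big\rangle\Big)+\beta\|\bm w_k\|^2\bigg\}.
\]
For a random image $\bm X$ independent of $\bm m$, and i.i.d.\ copies $\bm x_1,\dots,\bm x_n$ of $\bm X$, the population and finite-sample objectives are
\[
\mathcal L(\bm w):=\E\,\ell(\bm w,\bm X),\qquad
\mathcal L_n(\bm w):=\frac1n\sum_{i=1}^n\ell(\bm w,\bm x_i).
\]
The following are Assumptions~1, 2 and~5 of \citet{luo2026}.

\begin{assumption}\label{asp:data}
$\bm X=B\bm Z+\bm\epsilon$, where $B\in\R^{D\times d}$ has rank $d$ with $1\le d<D-K$. The vectors $\bm Z\sim\mathcal N(0,\Sigma_{\bm Z})$ and $\bm\epsilon\sim\mathcal N(0,\sigma^2\mathbf I_D)$ are independent, $\Sigma_{\bm Z}$ is positive definite, and $\sigma\ge0$.
\end{assumption}

\begin{assumption}\label{asp:convex}
$V$ is a non-affine convex function with $\inf V>-\infty$.
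\end{assumption}

\begin{assumption}\label{asp:loss}
One of the following holds.
\begin{itemize}[nosep]
\item Hinge loss: $V(t)=(1-t)_+$, $\sigma^2<4$ and $\beta<1$.
\item Logistic loss: $V(t)=\log(1+e^{-t})$, $\sigma^2<2\sqrt6-4$ and $\beta<\frac12-\frac{\sigma^2}8$.
\end{itemize}
\end{assumption}

Assumption~\ref{asp:loss} implies Assumption~\ref{asp:convex}. We write $\mathcal U$ for the column space of $B$, $\Pi_{\mathcal U}$ for the orthogonal projection onto it, and $\Sigma_{\bm X}$ for the covariance of $\bm X$. We set $\kappa:=\sqrt{2\lambda/\pi}$, where $\lambda$ is the smallest nonzero eigenvalue of $B\Sigma_{\bm Z}B^\top$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Reduction to two variables}

Let $\zeta\sim\mathcal N(0,1)$ and let $\xi$ be an independent uniform sign. For $r\ge0$ and $a\in\R$, define
\[
Y_r:=r+\sigma\sqrt r\,\zeta,\qquad
H(r,a):=\beta r+\E\,V(Y_r+a\xi),\qquad
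h(r):=H(r,0).
\]
The function $h$ is $h_{\rm pop}$ in \citet{luo2026}, and we put $h_\star:=\inf h$. Under Assumption~\ref{asp:convex} alone, $H$ and $\mathcal L$ may take the value $+\infty$. For a watermark $\bm w$, define the energy, the interference and the interference level of bit $k$ by
\[
r_k:=\|\bm w_k\|^2,\qquad
U_k:=\Big\langle\bm w_k,\,B\bm Z+\sum_{j\ne k}m_j\bm w_j\Big\rangle,\qquad
a_k:=\E|U_k|.
\]

\begin{lemma}[Reduction to $H$]\label{lem:reduce}
Under Assumptions~\ref{asp:data} and~\ref{asp:convex}, every watermark satisfies
\begin{gather}
\mathcal L(\bm w)\ge\sum_{k=1}^K H(r_k,a_k),\qquad H(r_k,a_k)\ge h(r_k)\ge h_\star,\label{eq:jensen}\\
\kappa\|\Pi_{\mathcal U}\bm w_k\|\le a_k,\qquad |\langle\bm w_k,\bm w_j\rangle|\le a_k\quad(j\ne k).\label{eq:dominate}
\end{gather}
Moreover, $\mathcal L$ attains its minimum, which equals $Kh_\star$.
\end{lemma}

\subsection{Population objective: exact orthogonality}

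\begin{theorem}[Minimizers of $\mathcal L$]\label{thm:pop}
Suppose that Assumptions~\ref{asp:data} and~\ref{asp:convex} hold and $\sigma>0$. Then $\mathcal L$ has a minimizer. For every minimizer $\bm w$, the vectors $\bm w_k$ lie in $\mathcal U^\perp$ and are pairwise orthogonal, and each $\|\bm w_k\|^2$ minimizes $h$. In particular, if $h$ has a unique minimizer $r_\star>0$, then $\|\bm w_k\|^2=r_\star$ for all $k$.
\end{theorem}

\subsection{Finite-sample objective: approximate orthogonality}

Under Assumption~\ref{asp:loss}, \emph{Case (B)} means hinge loss with $\sigma=0$, and \emph{Case (A)} means any other setting. Put $\gamma(\varepsilon):=\sqrt\varepsilon$ in Case~(A) and $\gamma(\varepsilon):=\varepsilon$ in Case~(B). Also put
\[
R^2:=\frac{K(V(0)-\inf V)}{\beta},\qquad
\mathcal W:=\Big\{\bm w:\sum_{k=1}^K\|\bm w_k\|^2\le R^2\Big\}.
\]

\begin{lemma}[Growth of $H$]\label{lem:growth}
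Under Assumption~\ref{asp:loss}, $h$ has a unique minimizer $r_\star$, and $r_\star>0$. There is a constant $C_0=C_0(V,\beta,\sigma)$ such that, for all $r,a\ge0$ and $\eta\in[0,1]$,
\[
H(r,a)\le h_\star+\eta\quad\Longrightarrow\quad|r-r_\star|+a\le C_0\gamma(\eta).
\]
\end{lemma}

\begin{lemma}[Uniform deviation]\label{lem:dev}
Under Assumptions~\ref{asp:data} and~\ref{asp:loss}, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{\mathcal W}|\mathcal L_n-\mathcal L|\le\bar\varepsilon_n(\delta):=
R\sqrt{\frac Kn}\left(4\sqrt{\tr\Sigma_{\bm X}}+\sqrt{\tfrac12\|\Sigma_{\bm X}\|_{\rm op}\log\tfrac2\delta}\right).
\]
\end{lemma}

\begin{theorem}[Minimizers of $\mathcal L_n$]\label{thm:main}
Suppose that Assumptions~\ref{asp:data} and~\ref{asp:loss} hold. Then $\mathcal L_n$ has a minimizer, and all its minimizers lie in $\mathcal W$. There are constants $C>0$ and $\tau\in(0,\frac12]$, depending only on $(V,\beta,\sigma)$, such that whenever $\sup_{\mathcal W}|\mathcal L_n-\mathcal L|\le\varepsilon\le\tau$, every minimizer $\widehat{\bm w}$ satisfies, for all $k$ and all $j\ne k$:
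\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \textbf{Nontriviality.} $\|\widehat{\bm w}_k\|^2\ge r_\star/2$.
\item \textbf{Length.} $\big|\|\widehat{\bm w}_k\|^2-r_\star\big|\le C\gamma(\varepsilon)$.
\item \textbf{Image subspace.} $\|\Pi_{\mathcal U}\widehat{\bm w}_k\|\le C\gamma(\varepsilon)/\kappa$.
\item \textbf{Distinct bits.} $|\langle\widehat{\bm w}_k,\widehat{\bm w}_j\rangle|\le C\gamma(\varepsilon)$.
\end{enumerate}
Furthermore, for every $\delta\in(0,1)$, the event $\sup_{\mathcal W}|\mathcal L_n-\mathcal L|\le\bar\varepsilon_n(\delta)$ has probability at least $1-\delta$. On this event, (i)--(iv) hold with $\varepsilon=\bar\varepsilon_n(\delta)$ as soon as $\bar\varepsilon_n(\delta)\le\tau$.
\end{theorem}

\begin{remark}[Comparison with the original statement]
Theorem~3 of \citet{luo2026} has the rate $\sqrt\varepsilon$ in (ii) and (iii). In (iv) it has $\varepsilon^{1/4}+\varepsilon^{1/2}+\varepsilon$ in Case~(A) and $\sqrt\varepsilon+\varepsilon$ in Case~(B). All of these are at least $\gamma(\varepsilon)$. Its deviation bound is
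\[
\varepsilon_n(\delta)=LR\sqrt{K\tr\Sigma_{\bm X}}\left(\frac{4+\frac{25}3\sqrt{\log(4/\delta)}}{\sqrt n}+\frac{75\log(2e)}{2\log2}\,\frac{\log(4n/\delta)\log(4/\delta)}n\right),
\]
where $L$ is a Lipschitz constant of $V$. Since $L\ge1$ and $\|\Sigma_{\bm X}\|_{\rm op}\le\tr\Sigma_{\bm X}$, we have $\bar\varepsilon_n(\delta)\le\varepsilon_n(\delta)$. So Theorem~\ref{thm:main} implies the original theorem.
\end{remark}

\begin{remark}[The condition $\varepsilon\le\tau$]
The last sentence of the original theorem inherits this condition without repeating it. For (ii)--(iv) it can be dropped by enlarging $C$, because the left sides are bounded on $\mathcal W$. For (i) it cannot. Take hinge loss, $0<\sigma<2$ and $n=1$. Jensen's inequality gives $\mathcal L_1(\bm w)\ge\sum_k\{(1-r_k)_++\beta r_k\}\ge K\beta$, with equality for orthonormal vectors orthogonal to $\bm x_1$. These have $r_k=1$. On the other hand, \eqref{eq:hinge} below shows that $h'-\beta$ does not depend on $\beta$ and increases strictly to $0$. Hence $r_\star>2$ for small $\beta$.
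\end{remark}

\section{Conclusion}\label{sec:conclusion}

The geometry of the ADD watermark is governed by two numbers per bit, its energy and its interference level. Jensen's inequality bounds the objective from below in terms of these numbers, and the population and finite-sample theorems both follow from that bound.

Two questions remain. First, Theorem~\ref{thm:main} gives errors of order $n^{-1/4}$ in Case~(A), and a localized deviation bound might give a faster rate. Second, like the original analysis, ours leaves out the image distortions used when ADD is trained in practice.

\section*{Use of Generative AI Tools}

This note, including its proofs, was written by Claude (Anthropic).

\appendix
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proofs for the Population Objective}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
The margin of bit $k$ is
\[
m_k\Big\langle\bm w_k,\bm X+\sum_j m_j\bm w_j\Big\rangle=r_k+m_k\langle\bm w_k,\bm\epsilon\rangle+m_kU_k .
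\]
Given $(\bm Z,\bm m)$, the middle term has law $\mathcal N(0,\sigma^2r_k)$. Also, $m_k$ is a uniform sign independent of $U_k$. Hence $\mathcal L(\bm w)=\sum_k\E H(r_k,U_k)$. Since $H(r,\cdot)$ is even and convex,
\[
\E H(r_k,U_k)=\E H(r_k,|U_k|)\ge H(r_k,a_k)\ge H(r_k,0),
\]
which is \eqref{eq:jensen}. For \eqref{eq:dominate}, note that
\begin{align*}
a_k&\ge\E\big|\E[U_k\mid\bm Z]\big|=\E|\langle\bm w_k,B\bm Z\rangle|\ge\kappa\|\Pi_{\mathcal U}\bm w_k\|,\\
a_k&\ge|\E[m_jU_k]|=|\langle\bm w_k,\bm w_j\rangle|.
\end{align*}
Finally, $h$ is lower semicontinuous by Fatou's lemma, $h(0)$ is finite, and $h(r)\ge\inf V+\beta r$. So $h$ attains its minimum at some $r$. As $\dim\mathcal U^\perp>K$, we can choose $K$ orthogonal vectors of squared length $r$ in $\mathcal U^\perp$. For these, every $U_k$ vanishes and $\mathcal L=Kh_\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
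By Lemma~\ref{lem:reduce}, a minimizer exists, and every minimizer has $H(r_k,a_k)=h(r_k)=h_\star$ for all $k$. By \eqref{eq:dominate}, it suffices to show that $a_k=0$. Suppose that $a_k>0$. Then $r_k>0$, so $Y_{r_k}$ has a positive density on $\R$. The continuous nonnegative function $V(t+a_k)+V(t-a_k)-2V(t)$ has mean zero under this density, so it vanishes identically. The convex function $V$ is then affine on every interval $[t-a_k,t+a_k]$, and hence on $\R$. This contradicts Assumption~\ref{asp:convex}.
\end{proof}

\section{Proofs for the Finite-Sample Objective}

We first deduce the theorem from the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both objectives equal $KV(0)$ at $\bm w=\bm 0$ and are at least $K\inf V+\beta\sum_k r_k$, which exceeds $KV(0)$ outside $\mathcal W$. So their minimizers lie in the compact set $\mathcal W$, and the continuous function $\mathcal L_n$ has one. Let $\bm w^\star$ minimize $\mathcal L$, and let $r_k,a_k$ refer to $\widehat{\bm w}$. By Lemma~\ref{lem:reduce},
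\[
\sum_kH(r_k,a_k)\le\mathcal L(\widehat{\bm w})\le\mathcal L_n(\widehat{\bm w})+\varepsilon\le\mathcal L_n(\bm w^\star)+\varepsilon\le Kh_\star+2\varepsilon .
\]
Each summand is at least $h_\star$, so each is at most $h_\star+2\varepsilon$. Put $C:=2C_0$, and choose $\tau\in(0,\frac12]$ with $C\sqrt\tau\le r_\star/2$. Lemma~\ref{lem:growth} gives
\[
|r_k-r_\star|+a_k\le C\gamma(\varepsilon)\le r_\star/2 .
\]
This proves (i) and (ii), and with \eqref{eq:dominate} it proves (iii) and (iv). The probability bound is Lemma~\ref{lem:dev}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
\textbf{Case (B).} With $M:=1-r-a\xi$,
\[
H(r,a)-\beta=\E[M_+-\beta M]\ge\min(\beta,1-\beta)\,\E|M|=\min(\beta,1-\beta)\max(|r-1|,a).
\]
Since $H(1,0)=\beta$, the lemma holds with $r_\star=1$.

\medskip\noindent\textbf{Case (A).} Here $H$ is continuous, and it is smooth for $r>0$. We check that
\begin{equation}\label{eq:signs}
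h'(0+)<0,\qquad h''(r)>0,\qquad\partial_a^2H(r,0)>0\qquad(r>0).
\end{equation}
For hinge loss, let $z:=(1-r)/(\sigma\sqrt r)$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Differentiation gives
\begin{equation}\label{eq:hinge}
h'(r)=\beta-\Phi(z)+\frac{\sigma\varphi(z)}{2\sqrt r},\qquad
h''(r)=\frac{(1+r)^2-\sigma^2r}{4\sigma r^{5/2}}\,\varphi(z),
\end{equation}
and $\partial_a^2H(r,0)=\varphi(z)/(\sigma\sqrt r)$. Now \eqref{eq:signs} follows from $h'(0+)=\beta-1$ and $(1+r)^2\ge4r>\sigma^2r$.

For logistic loss, put $\theta:=\tanh(t/2)$. Then $V''=(1-\theta^2)/4>0$, $V'''=-\theta V''$ and $V''''=\frac12(3\theta^2-1)V''$. For smooth $f$ with bounded derivatives, Gaussian integration by parts gives $\frac{d}{dr}\E f(Y_r)=\E\big(f'+\frac{\sigma^2}2f''\big)(Y_r)$. Thus $h'(0+)=\beta-\frac12+\frac{\sigma^2}8<0$, and
\[
h''(r)=\E\Big(V''+\sigma^2V'''+\frac{\sigma^4}4V''''\Big)(Y_r)\ge\Big(1-\sigma^2-\frac{\sigma^4}8\Big)\E V''(Y_r).
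\]
The last expression is positive because $\sigma^2<2\sqrt6-4$. As $\partial_a^2H(r,0)=\E V''(Y_r)>0$, we again have \eqref{eq:signs}.

By \eqref{eq:signs} and $h(r)\ge\beta r$, the function $h$ has a unique minimizer $r_\star>0$. Since $H$ is even and convex in $a$, \eqref{eq:signs} also shows that $(r_\star,0)$ is the only minimizer of $H$. The Hessian at this point is diagonal by evenness, and hence positive definite. Therefore the ratio
\[
\frac{H(r,a)-h_\star}{(|r-r_\star|+a)^2},\qquad r,a\ge0,\quad(r,a)\ne(r_\star,0),
\]
is positive and continuous, and by Taylor's theorem it is bounded away from zero near $(r_\star,0)$. It is then bounded away from zero on every compact set. The set $\{r,a\ge0:H(r,a)\le h_\star+1\}$ is compact, because $V(t)\ge(-t)_+$ gives $H(r,a)\ge\beta r+\frac12(a-r)_+$. The lemma follows.
\end{proof}

For the last proof, write $P_nf:=\frac1n\sum_if(\bm x_i)$ and $Pf:=\E f(\bm X)$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of the sample. We use three standard inequalities.
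\begin{itemize}
\item \emph{Symmetrization} \citep[Lemma~26.2]{ssbd2014}. For a countable class of functions with an integrable envelope, and for either sign, $\E\sup_f\pm(P_n-P)f\le\frac2n\E\sup_f\sum_i\xi_if(\bm x_i)$.
\item \emph{Contraction} (\citealp[Theorem~4.12]{lt1991}; in this form, \citealp[Lemma~26.9]{ssbd2014}). For bounded $T\subset\R^n$ and $1$-Lipschitz $g:\R\to\R$, $\E\sup_{t\in T}\sum_i\xi_ig(t_i)\le\E\sup_{t\in T}\sum_i\xi_it_i$.
\item \emph{Gaussian concentration} \citep[Theorem~5.6]{blm2013}. If $F$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\Pp(F>\E F+t)\le e^{-t^2/(2\Lambda^2)}$ for $t>0$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Define the ramps $f_{\bm u,b}(\bm x):=(|\langle\bm u,\bm x\rangle|-b)_+$ for $\|\bm u\|\le1$ and $b\ge0$, and put $\Delta_\pm:=\sup_{\bm u,b}\pm(P_n-P)f_{\bm u,b}$. The ramps are bounded by $\|\bm x\|$ and continuous in $(\bm u,b)$, so the suprema may be taken over a countable set.

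\medskip\noindent\textbf{Step 1: reduction to ramps.} The variable $T_k:=m_k\langle\bm w_k,\sum_jm_j\bm w_j\rangle$ is unchanged when $\bm m$ is replaced by $-\bm m$. So the loss of bit $k$ at $\bm x$, averaged over $\bm m$, is $\psi_k(\langle\bm w_k,\bm x\rangle)$, where
\[
\psi_k(t):=\tfrac12\E_{\bm m}\big[V(T_k+t)+V(T_k-t)\big].
\]
This function is even and convex. It is $\frac12$-Lipschitz, because $V$ is monotone and $1$-Lipschitz. Hence
\[
\psi_k(t)=\psi_k(0)+\int_{[0,\infty)}(|t|-b)_+\,\mu_k(db),
\]
where $\mu_k([0,b])$ is the right derivative of $\psi_k$ at $b$, so that $\mu_k$ is a positive measure of mass at most $\frac12$. Each function $(|\langle\bm w_k,\cdot\rangle|-b)_+$ is $\|\bm w_k\|$ times a ramp. Since $\sum_k\|\bm w_k\|\le R\sqrt K$ on $\mathcal W$,
\begin{equation}\label{eq:ramps}
\sup_{\mathcal W}|\mathcal L_n-\mathcal L|\le\tfrac12R\sqrt K\,\max(\Delta_+,\Delta_-).
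\end{equation}

\noindent\textbf{Step 2: the mean.} Put $s:=\sqrt{\tr\Sigma_{\bm X}}$. The value $f_{\bm u,b}(\bm x_i)$ does not change if $b$ is replaced by $\min(b,\|\bm x_i\|)$. Make this replacement, symmetrize, and use contraction to remove the positive part. Then split the supremum, and use contraction again to remove the absolute value. This gives
\[
\frac n2\,\E\Delta_\pm\le\E\Big\|\sum_i\xi_i\bm x_i\Big\|+\E\sup_{b\ge0}\Big(-\sum_i\xi_i\min(b,\|\bm x_i\|)\Big).
\]
The first term is at most $s\sqrt n$ by the Cauchy--Schwarz inequality. Since $\min(b,y)=\int_0^b\mathbf 1\{y>t\}\,dt$, the second is at most
\[
\int_0^\infty\E\Big|\sum_i\xi_i\mathbf 1\{\|\bm x_i\|>t\}\Big|\,dt\le\sqrt n\int_0^\infty\sqrt{\Pp(\|\bm X\|>t)}\,dt .
\]
(The same tail integral appears in multiplier inequalities; see \citealp[Section~2.9]{vdvw1996}.) We have $\E\|\bm X\|^4=s^4+2\tr(\Sigma_{\bm X}^2)\le3s^4$. By Markov's inequality, the last integral is at most $s+\int_s^\infty\sqrt3\,s^2t^{-2}\,dt\le3s$. Hence $\E\Delta_\pm\le8s/\sqrt n$.

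\medskip\noindent\textbf{Step 3: the tail.} Write $\bm x_i=\Sigma_{\bm X}^{1/2}\bm g_i$ with independent standard Gaussian vectors $\bm g_i$. Every ramp is $1$-Lipschitz, so $\Delta_\pm$ is a $\sqrt{\|\Sigma_{\bm X}\|_{\rm op}/n}$-Lipschitz function of $(\bm g_1,\dots,\bm g_n)$. By Gaussian concentration and a union bound over the two signs, with probability at least $1-\delta$,
\[
\max(\Delta_+,\Delta_-)\le\frac{8s+\sqrt{2\|\Sigma_{\bm X}\|_{\rm op}\log(2/\delta)}}{\sqrt n}.
\]
Substituting this into \eqref{eq:ramps} completes the proof.
\end{proof}

\end{document}
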